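# The Approximability of Distinct, Recursive and Entropy (l, α)-Diversity Under the Diameter Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Li and Wang introduced three privacy models, distinct, entropy and recursive $(l,\alpha)$-diversity, and handled them with one heuristic. We show that the models behave very differently when the aim is to minimize the largest diameter of a QI-group in a metric space. Recursive $(c,l,\alpha)$-diversity can be enforced exactly, in polynomial time, within a factor 416 of the optimum for every integer $c$, and within $O(q)$ when $c$ has denominator $q$. These factors do not depend on $l$, $\alpha$, the weights or the number of sensitive categories. In contrast, when the number of categories is part of the input, entropy $(l,\alpha)$-diversity on $n$ records is NP-hard to approximate within $n^{1-\varepsilon}$. This holds for every fixed $l\ge2$ and a single numerical quasi-identifier. If the entropy requirement is lowered from $\log l$ to $(1-\varepsilon)\log l$, a factor depending only on $\varepsilon$ becomes achievable.

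## 1 Introduction

A common way to publish microdata is to divide the records into QI-groups and release the quasi-identifiers of each group in a shared, generalized form. A privacy model specifies which combinations of sensitive values a group may contain. The data remain useful only if the records of each group are close together. A publisher therefore needs to know which models can be enforced efficiently without much more generalization than necessary.

### 1.1 Motivation

Machanavajjhala et al. [11] defined entropy and recursive $l$-diversity. Sun, Li and Wang [15] applied these conditions to categories of similar values and added a lower bound $\alpha$ on the weight of each group. They gave an NP-hardness proof and a top-down heuristic in which only the acceptance test changes from model to model.

The known guarantees for $l$-diversity [10, 17] concern a different condition, which limits each value to a $1/l$ share of its group. We know of no published approximation guarantee for the entropy model or the general recursive model. We study all three models of [15], measuring information loss by the largest diameter of a group.

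**Distinct model:** A simple merging argument gives a 4-approximation. The same argument supplies the weight requirement in the other two models at a constant-factor cost (Lemma 1).

**Entropy model:** With an unrestricted number of categories, no polynomial-time algorithm achieves the ratio $n^{1-\varepsilon}$ unless P = NP, even for $l=2$ and one numerical attribute (Theorem 1). The exponent is optimal. However, entropy $(1-\varepsilon)\log l$ can be attained within a factor of the entropy-$\log l$ optimum that depends only on $\varepsilon$ (Theorem 3).

**Recursive model:** For every fixed rational $c$ there is a constant-factor approximation with no violation of privacy, and one constant serves all integers $c$ (Theorem 2). With a ratio that also depends on $c$, $l$ and the number of attributes, this extends to several sensitive attributes, a case left open in [15] (Proposition 1).

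## 2 Preliminaries

The table $T$ has $n$ records. Each record has a sensitive value, each value belongs to a category, and each category has a weight in $[0,1]$. As in [15], the least sensitive category has weight 1. Throughout, $l\ge2$ is an integer and logarithms are natural.

The *histogram* $x$ of a group lists the number $x_a$ of its records in each category $a$. Write $|x|=\sum_a x_a$, and let $x_{(1)}\ge x_{(2)}\ge\cdots$ be the sorted counts. Define
$$H(x)=\sum_a\frac{x_a}{|x|}\log\frac{|x|}{x_a},\qquad \mathrm{tail}(x)=\sum_{j\ge l}x_{(j)}.$$

**Definition 1 ([15])** *A group is distinct $(l,\alpha)$-diverse if it has at least $l$ different sensitive values and total weight at least $\alpha$. It is entropy $(l,\alpha)$-diverse if in addition $H(x)\ge\log l$. It is recursive $(c,l,\alpha)$-diverse if it is distinct $(l,\alpha)$-diverse and $x_{(1)}<c\cdot\mathrm{tail}(x)$.*

Each of the last two inequalities forces at least $l$ categories. Entropy is concave, $x_{(1)}$ is subadditive, and tail is monotone and superadditive. Hence all three conditions, and any lower bound on entropy, survive the merging of groups.

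### 2.1 Utility measurement

A metric $d$ is given on the quasi-identifiers, and different records may be at distance zero. The *width* of a partition is the largest diameter of its groups. For a given model, OPT is the least width of a partition whose groups all satisfy it. We assume that $T$ itself satisfies the model, since otherwise no such partition exists.

Up to a factor 2, width is the radius measure of [1, 10]. For one numerical attribute, it is the length of the longest published interval.

### 2.2 Merging and rounding

**Lemma 1** *Suppose that $T$ has a distinct $(l,\alpha)$-diverse partition of width at most $\rho$. Given $\rho$ and any partition of width at most $\Delta$, we can merge its groups in polynomial time into a distinct $(l,\alpha)$-diverse partition of width at most $4\Delta+4\rho$.*

**Proof:** Choose a maximal set $V$ of records at pairwise distance greater than $\Delta+2\rho$. A given group meets at most one of the balls of radius $\rho$ around $V$. If it meets one, assign it to that center. Otherwise assign it to a center within $\Delta+2\rho$ of one of its records.

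Every record is then within $2\Delta+2\rho$ of its center. The union assigned to $v$ contains the whole ball around $v$, and so contains the group of $v$ in the assumed diverse partition. ■

Starting from singletons gives the 4-approximation for the distinct model.

A family of sets is *laminar* if any two members are disjoint or nested. The incidence matrix of a union of two laminar families is totally unimodular [12, Chapter 41]. This gives the following standard fact.

**Lemma 2** *Let $f$ be a rational vector with entries in $[0,1]$, and let two laminar families of sets of coordinates be given. In polynomial time we can find a 0/1 vector, supported within the support of $f$, whose sum over each set of either family is the floor or the ceiling of the corresponding sum of $f$.*

## 3 The hardness of entropy (l, α)-diversity

**Theorem 1** *Fix $l\ge2$, $\alpha\ge0$ and $0<\varepsilon<1$. Consider entropy $(l,\alpha)$-diverse tables with one quasi-identifier, taking values in $\{1,\dots,n\}$, and with at most $n^\varepsilon$ categories. It is NP-hard to distinguish between the following cases.*

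1. *Some entropy $(l,\alpha)$-diverse partition has width at most 1.*
2. *Every entropy $(l,\alpha)$-diverse partition has a group whose size and diameter both exceed $n^{1-\varepsilon}$.*

We reduce from the following problem, which is NP-complete even when $B$ is polynomially bounded in $K$ [7].

**3-Partition:** Given positive integers $b_1,\dots,b_{3K}\le B$ with sum $KB$, can they be divided into $K$ triples, each with sum $B$?

Our table consists of many copies of a histogram $P$ whose entropy barely exceeds $\log l$. Only a very large group can then afford to deviate from the proportions of $P$. We provide $K$ distant places where such a group can form, and each place can afford three deviations.

Assume that $K$ is sufficiently large. Asymptotic notation in this section refers to $K\to\infty$, with $l,\alpha,\varepsilon$ fixed. Put
$$S=(KB)^{20},\qquad \eta=\frac1{1000B},\qquad \Phi(x)=|x|\,(H(x)-\log l).$$

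**Lemma 3** *For every fixed integer $\kappa\ge2$, there are a real number $M=\Theta(\sqrt S)$ and a histogram $P$ with $|P|=S$, constructible in time polynomial in $S$, with the following properties.*

*(a) A heavy category $0$ has count $P_0=(1-o(1))S$. With $\beta=lP_0/S$, we have $\log\frac{S}{lM}=(\nu+\frac1{12})\log\beta$ for an integer $\nu$.*

*(b) For each $i\le3K$, two item categories $i^+,i^-$ have the same count $\pi_i$. The $\pi_i$ are distinct primes, and $M/\pi_i=1+\eta b_i+o(\eta)$.*

*(c) All other categories, called small, have counts $O(S^{1/10})$. Of these, $\Omega(S/\log S)$ have count 1.*

*(d) The number $\sigma=\Phi(P)$ is positive and is $\Theta(S^{-(\kappa-1)/10})$.*

**Proof:** A histogram with one count $S-A$ and $A$ counts equal to 1 has $\Phi$-value
$$g(A)=A\log S+(S-A)\log\frac S{S-A}-S\log l .$$
The middle term lies in $[0,A]$. Let $A$ be the least positive integer with $g(A)\ge A/3$. Then $A=\Theta(S/\log S)$ and $g(A)=A/3+O(\log S)$. Set $P_0=S-A$. Since $\beta=l-o(1)$, we can choose $\nu$ so that the number $M$ defined by (a) is $\Theta(\sqrt S)$.

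For all large $y$, the interval $[y,y+y^{2/3}]$ contains a prime [9]. We can therefore find distinct primes $\pi_i$ within $O(KM^{2/3})$ of $M/(1+\eta b_i)$. The relative error is $O(KS^{-1/6})=o(\eta)$, which gives (b).

The small categories are built from *switches*. A switch is a fixed number of records that can be divided into categories in two ways.

- A switch of order 1 has two records, forming either one category or two. Its two states differ in $\Phi$ by $\delta_1=2\log2$.
- Let $N=\lfloor S^{1/10}\rfloor$. A switch of order $k\ge2$ has $\binom kj$ categories of count $N+j$, either for all even $j$ or for all odd $j$. Both states have the same number of records. They differ in $\Phi$ by the $k$-th finite difference of $y\log y$ at $N$. Its absolute value is $\delta_k=(k-2)!\,\xi^{1-k}$ for some $\xi\in[N,N+k]$.

Use $N^2$ switches of each order $2,\dots,\kappa$. Bring the total size up to $S$ with switches of order 1 and at most one further category of count 1.

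The items and the higher-order switches have $O(K\sqrt S)$ records, and contribute $o(A)$ to $\sum_aP_a\log P_a$. Thus, if $Y$ records lie in undivided switches of order 1,
$$\Phi=A/3-Y\log2+o(A).\tag{1}$$
This is negative when all switches of order 1 are undivided, and positive when none is.

Start with every switch in its state of lower $\Phi$. For $k=1,\dots,\kappa$, raise switches of order $k$ as long as $\Phi$ stays nonpositive. After stage $k$ we have $-\delta_k<\Phi\le0$. The supply suffices, because stage $k\ge2$ uses at most $\delta_{k-1}/\delta_k=O(N)$ switches. Finally, raise two more switches of order $\kappa$. Now $\delta_\kappa<\Phi\le2\delta_\kappa$, which proves (d).

By (1), $Y=A/(3\log2)+o(A)<0.49A$, which proves (c). Each sign test compares the integers $S^S$ and $l^S\prod_aP_a^{P_a}$, so the construction takes polynomial time. ■

**Proof of Theorem 1:** Choose an integer $J$ with
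$$\sigma J^2M=3+\eta\left(B+\tfrac12\right)+o(\eta).\tag{2}$$
Then $J=\Theta(S^{(\kappa-6)/20})$. We fix $\kappa$ so that $J\ge S^{4/\varepsilon}$, which also makes the error from rounding $J$ small enough for (2). Let $L=\lfloor J/S\rfloor$.

The quasi-identifier takes the values $1,\dots,K(L+1)$, which we call positions. The $K$ multiples of $L+1$ are *hubs*. Place $J$ copies of $P$ at each hub and one copy at every other position. For each $i$, add one record of category $i^+$ at the first position, and delete one of category $i^-$ at the last. Each category consists of one sensitive value, and the heavy category has weight 1.

Let $e_a$ denote a unit vector, and put $f_i=e_{i^+}-e_{i^-}$ and $U=K(J+L)$. The table has histogram $UP+\sum_i f_i$. Its size $n=US$ is polynomial in $K$. Moreover $n\le LS^3$ and $S^3\le n^\varepsilon$. Thus $L\ge n^{1-\varepsilon}$, and there are at most $n^\varepsilon$ categories.

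For a histogram $x$, put $\lambda=|x|/S$. Then $\Phi(x)=W(x)-D(x)$, where
$$W(x)=\sum_ax_a\log\frac S{lP_a},\qquad D(x)=\sum_a\Big(x_a\log\frac{x_a}{\lambda P_a}-x_a+\lambda P_a\Big).$$
The function $W$ is linear, with $W(P)=\sigma$ and $W(f_i)=0$. Every summand of $D$ is nonnegative, and Taylor's theorem gives
$$D(x)\ge\sum_a\frac{(x_a-\lambda P_a)^2}{2\max(x_a,\lambda P_a)}.\tag{3}$$

Call $x$ *balanced* if $x=kP+\sum_iy_if_i$ with integers $k\ge1$ and $y_i$. For such $x$,
$$\Phi(x)=k\sigma-\sum_ik\pi_i\,\psi\Big(\frac{y_i}{k\pi_i}\Big),\tag{4}$$
where $\psi(u)=(1+u)\log(1+u)+(1-u)\log(1-u)$. For $|u|\le1$ we have $u^2\le\psi(u)\le u^2+u^4$. Since $\sigma U^2M\ge3K^2$ and $\sum_iM/\pi_i=O(K)$, the whole table is diverse.

"⇐" Suppose that the triples exist, and assign one triple to each hub. If item $i$ is assigned to hub $v$, move records as follows:

- each position before $v$ passes one of its own records of category $i^+$ to the next position;
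- each position from $v$ onward, except the last, passes one of its own records of category $i^-$ to the next position.

Form one group at each position. The width is at most 1. An ordinary position has histogram $P$, and a hub has $JP$ plus the three vectors $f_i$ of its triple. For that triple, $\sum M/\pi_i=3+\eta B+o(\eta)$, so (2) and (4) give $\Phi>0$. Every group has weight at least $P_0\ge\alpha$.

"⇒" Suppose that some diverse partition has no group whose size and diameter both exceed $L$. We recover the triples in three steps.

*Step 1: every group is close to a multiple of $P$.* Each group has $0\le D(x)\le W(x)$, and the values $W(x)$ sum to $U\sigma$. Hence $D(x)\le U\sigma$. Since $x_a$ and $\lambda P_a$ are at most $(U+1)P_a$, (2) and (3) give
$$\sum_a\frac{(x_a-\lambda P_a)^2}{P_a}=O(K^2/M).\tag{5}$$
Let $k$ be an integer nearest to $\lambda$, and let $z=x-kP$. Every category with $P_a=1$ contributes at least $(\lambda-k)^2$ to (5). Therefore
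$$|\lambda-k|\,M=O\big(K\sqrt{M\log S/S}\big)=o(1).$$
So $\lambda P_a=kP_a+o(1)$ for every category except the heavy one. By (5), $z_a=O(K)$ on item categories. On small categories $z_a=o(1)$, and hence $z_a=0$.

If $k=0$, each category with $P_a=1$ contributes $\lambda\ge1/S$ to $D(x)$. Then $D(x)=\Omega(1/\log S)$, which contradicts $D(x)\le U\sigma=O(K/(JM))$. Thus $k\ge1$.

Fix a category with $P_a=1$, and call its records *markers*. A group has exactly $k$ markers. Summing over groups gives $\sum k=U$, and therefore
$$\sum W(z)=0.\tag{6}$$
Every group has size at most $L$ or diameter at most $L$. In both cases $k\le J+L$.

*Step 2: every group is balanced.* Consider a group with $W(z)\le0$. From $0\le D(x)\le k\sigma+W(z)$ we get
$$D(x)\le k\sigma,\qquad |W(z)|\le k\sigma=O(1/(JM))=o(M^{-3}).$$
On item categories, $\max(x_a,\lambda P_a)\le(1+o(1))kM$ and $(x_a-\lambda P_a)^2\ge(1-o(1))z_a^2$. So (3) yields
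$$\sum_{\text{items}}z_a^2\le(2+o(1))\,\sigma k^2M<7.$$
In particular, $\sum_{\text{items}}|z_a|\le6$. Put $j=\sum_{\text{items}}z_a$. By Lemma 3(a),
$$W(z)=\Big(j\nu+\frac j{12}-z_0\Big)\log\beta+\sum_{\text{items}}z_a\log\frac M{P_a}.$$
The last sum has absolute value at most $0.012$, while $\frac1{12}\log\beta>0.05$. The coefficient of $\log\beta$ is a multiple of $1/12$, so it must vanish. As $|j|\le6$, this forces $j=z_0=0$.

Now $W(z)$ is the logarithm of a ratio of two products, each of at most three primes $\pi_i\le M$. If it were nonzero, its absolute value would be at least $M^{-3}$. Hence $W(z)=0$, and unique factorization gives $z_{i^+}=-z_{i^-}$ for every $i$.

We have shown that no group has $W(z)<0$. By (6), every group has $W(z)=0$, and so every group is balanced.

*Step 3: the hubs define triples.* By (4), each group satisfies
$$\sum_iy_i^2\,M/\pi_i\le\sigma k^2M.\tag{7}$$
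A group with some $y_i\ne0$ therefore has $k\ge J/2>L+1$. Its size exceeds $L$, so its diameter is at most $L$. Counting markers shows that it meets a hub, and it can meet only one.

The groups of this kind at one hub contain at most $J+2L$ markers in total. Their left sides in (7) thus sum to at most
$$\sigma(J+2L)^2M=3+\eta\left(B+\tfrac12\right)+o(\eta).$$
For each $i$, the values $y_i$ sum to 1 over all groups. Assign $i$ to the hub of a group with $y_i\ne0$. Since $M/\pi_i\ge1$, each hub receives at most three items, and hence exactly three. By Lemma 3(b), their numbers $b_i$ sum to at most $B+\frac12+o(1)$. These sums are integers with total $KB$, so each equals $B$. ■

**Corollary 1** *Unless P = NP, neither the width nor the total loss $\sum_G|G|\,\mathrm{diam}(G)$ of entropy $(l,\alpha)$-diversity can be approximated within $n^{1-\varepsilon}$, for fixed $l\ge2$, one numerical attribute and an unrestricted number of categories.*

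For the total loss, apply Theorem 1 with $\varepsilon/2$. For the width, the exponent is optimal. Indeed, join records at distance at most OPT. The connected components are unions of optimal groups and have diameter at most $(n-1)\mathrm{OPT}$.

## 4 The anonymization algorithms

We use the threshold method of Hochbaum and Shmoys [8]. Each algorithm tries every pairwise distance $\rho$, including 0, and keeps the narrowest valid output. It suffices to analyze $\rho=\mathrm{OPT}$.

Let $\Gamma$ be the graph joining records at distance at most $\rho$. Optimal groups are cliques of $\Gamma$, so each component is a union of optimal groups. We treat the components separately, and apply Lemma 1 at the end.

### 4.1 Recursive (c, l, α)-diversity

**Theorem 2** *Let $c=p/q$ with positive integers $p,q$, and put $Q=\max\{3,q\}$. In any metric, a recursive $(c,l,\alpha)$-diverse partition of width at most $(108Q+92)\,\mathrm{OPT}$ can be found in polynomial time. Here $c$, $l$, $\alpha$, the categories and their weights are all part of the input.*

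Rounding each count separately can reduce a tail by $\Theta(l)$, and a lost unit of tail lowers the permitted top count by $c$. To avoid a dependence on $l$ and $c$, we certify diversity by three integers $t,\tau,u$. Suppose that a group contains a *core* of $(l-1)t+\tau$ records, with at most $t$ from each category. Then its tail is at least $\tau$. If also every count of the group is at most $u<c\tau$, the recursive inequality holds. We make the three numbers integral one after another.

**Algorithm 1** (one component of $\Gamma$)

1. Choose sites and arrange them in a cycle.
2. Compute fractional certificates $t,\tau,u$ by linear programming.
3. Cut the cycle into blocks on which $t$ is integral.
4. Round $\tau$ and choose disjoint cores.
5. Extend the cores to a partition that respects integral caps.

**Proof of Theorem 2:** *Step 1.* Take a maximal independent set of the component, and call its $h$ members sites. If $h<Q$, output the whole component, whose diameter is at most $3Q\rho$.

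Otherwise, join sites at distance at most $3\rho$. The resulting graph is connected. The cube of a connected graph on at least three vertices has a Hamiltonian cycle, which can be found in polynomial time [13; 10, Lemma 6]. So we can order the sites cyclically as $v_1,\dots,v_h$, with consecutive distances at most $9\rho$.

*Step 2.* Introduce variables $t_i,\tau_i,u_i$ for each site, and nonnegative variables $x_{ir},z_{ir}$ for the records $r$ within $2\rho$ of $v_i$. Write $r\in a$ when $r$ has category $a$, and put $\tau_0=\lfloor1/c\rfloor+1$. For all $r,i,a$, require
$$\sum_ix_{ir}=1,\qquad\sum_{r\in a}x_{ir}\le u_i,\tag{8}$$
$$\sum_iz_{ir}\le1,\qquad\sum_{r\in a}z_{ir}\le t_i,\qquad\sum_rz_{ir}=(l-1)t_i+\tau_i,\tag{9}$$
$$1\le t_i\le u_i\le c\tau_i-1/q,\qquad\tau_i\ge\tau_0.\tag{10}$$
Also require $\sum_it_i$ and $\sum_i\tau_i$ to be integers, by trying all pairs of values in $\{1,\dots,n\}$.

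This system is feasible. An optimal group contains at most one site. Assign it to that site if there is one, and otherwise to a site adjacent to one of its records. The union at $v_i$ is nonempty and diverse. Let $x$ describe this assignment, and let $u_i,t_i,\tau_i$ be the largest count, the $l$-th largest count and the tail of the union. Let $z$ select as many records as possible from the union, up to $t_i$ per category. The strict inequality $qu_i<p\tau_i$ between integers gives the term $1/q$ in (10).

*Step 3.* Take any solution. Spread the variables of site $i$ uniformly over the interval $[i-1,i]$, and let $F(s)$ be the amount of $t$ in $[0,s]$. Since $t_i\ge1$, every closed unit interval contains a point where $F$ is an integer. Also, $F(0)$ and $F(h)$ are integers.

Start at 0. While a length of at least $2Q+1$ remains, cut off a block of length between $Q$ and $Q+1$ that ends at such a point. The remainder is the last block, and its length lies in $[Q,2Q+1)$.

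Denote the totals of the variables over block $j$ by $\hat x_{jr},\hat z_{jr},\hat t_j,\hat\tau_j,\hat u_j$. They satisfy (8) and (9). Since every block has length at least $Q$,
$$\hat t_j\in\mathbb Z,\qquad\hat t_j\le\hat u_j\le c\hat\tau_j-1,\qquad\hat\tau_j\ge3\tau_0.\tag{11}$$

*Step 4.* Apply Lemma 2 to $\hat z$. The first family groups the coordinates by record. The second has one set for each category within a block, one for each block, and one for each initial sequence of blocks.

We obtain disjoint cores. Core $j$ has at most $\hat t_j$ records per category, and has size $(l-1)\hat t_j+\tau'_j$, where $\tau'_j$ is the floor or ceiling of $\hat\tau_j$. Its tail is therefore at least $\tau'_j$.

Every prefix sum of the errors $\tau'_j-\hat\tau_j$ has absolute value less than 1, and the full sum is zero. Hence every cyclic arc $I$ of blocks satisfies
$$\sum_{j\in I}\tau'_j\ge\sum_{j\in I}\hat\tau_j-2.\tag{12}$$

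Define the cap $u'_j=\lceil c\tau'_j\rceil-1$. Then
$$c\tau'_j-1\le u'_j<c\tau'_j,\qquad u'_j\ge3c\tau_0-1\ge2c.\tag{13}$$
The last inequality uses $c\tau_0\ge\max\{c,1\}$.

We can make each core respect its cap while keeping its tail at least $\tau'_j$.

- If $c\le1$, then $c\tau'_j>c\hat\tau_j-1\ge\hat t_j$. So $\hat t_j\le u'_j$, and no change is needed.
- If $c>1$, then $u'_j\ge\tau'_j$. Trim each count to at most $u'_j$. If the $l$-th largest count was at least $u'_j$, the new tail is at least $u'_j$. Otherwise the tail is unchanged.

*Step 5.* Call a record *eligible* for block $j$ if it is within $2\rho$ of a site whose interval overlaps block $j$ or its cyclic predecessor in positive length. Core records are eligible for their own blocks. We claim that the records of any one category can all be assigned to eligible blocks within the caps.

We check Hall's condition. Take a set $R$ of records of that category, and let $I$ consist of the blocks with $\hat x_{jr}>0$ for some $r\in R$. By (8) and (11),
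$$|R|\le\sum_{j\in I}(c\hat\tau_j-1).$$
If $I$ contains every block, this is at most $\sum_ju'_j$, because the errors sum to zero.

Otherwise, split $I$ into maximal cyclic arcs. By (12) and (13), the caps on an arc fall short of its part of the sum by at most $2c$. The block following the arc has cap at least $2c$, and some record of $R$ is eligible for it. These following blocks are distinct and lie outside $I$. This proves the claim.

For each category, start from the trimmed cores and complete the assignment by augmenting paths. An augmentation never decreases the load of a block. So the final histogram of block $j$ dominates that of its core, and has tail at least $\tau'_j$. Its counts are at most $u'_j<c\tau'_j$. The recursive inequality therefore holds.

Two consecutive blocks have total length less than $3Q+2$, so they overlap at most $3Q+3$ consecutive sites. The width is thus at most $9(3Q+2)\rho+4\rho=(27Q+22)\rho$. Lemma 1 completes the proof. ■

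The slack in (10) is also useful when each record has several sensitive attributes.

**Proposition 1** *Suppose that each of $s$ sensitive attributes must satisfy recursive $(p/q,l,\alpha)$-diversity. Then a partition satisfying all the requirements, of width $O(s(q+pl))\,\mathrm{OPT}$, can be found in polynomial time.*

**Proof:** Put $E=2s+2$ and $\Lambda=E(q+pl)$, and choose sites as in Step 1. If there are fewer than $\Lambda$, output the component. Otherwise, find a fractional assignment of records to sites within $2\rho$ such that, for each site and attribute,
$$q\,x_{(1)}+1\le p\cdot\mathrm{tail}(x).$$
These constraints are polyhedral and can be separated by sorting. They are feasible as in Step 2. Merge runs of $\Lambda$ to $2\Lambda-1$ consecutive sites into blocks. Each block satisfies the same inequalities with $\Lambda$ in place of 1.

We round by the method of Beck and Fiala [4]. Each variable occurs in $s+1$ counts, namely its block size and one category count per attribute. Hold fixed the total of each record, and each count that still contains more than $E$ fractional variables. With $f$ fractional variables, there are at most $f/2$ equations of the first kind and fewer than $f/2$ of the second. So we can move the fractional variables until another becomes integral, and repeat.

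Every count changes by less than $E$, and so every tail changes by less than $lE$. By the choice of $\Lambda$, all recursive inequalities hold. The merging in Lemma 1 then supplies the weights for all attributes at once. ■

### 4.2 Entropy (l, α)-diversity with a relaxed threshold

**Theorem 3** *For every $0<\varepsilon<1$ there are a constant $C_\varepsilon=2^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ and a polynomial-time algorithm with the following guarantee. In any metric, and for any $l$, $\alpha$ and number of categories, it returns a distinct $(l,\alpha)$-diverse partition whose groups have entropy at least $(1-\varepsilon)\log l$. The width is $O(1+C_\varepsilon/l)\,\mathrm{OPT}$, where OPT refers to entropy $(l,\alpha)$-diversity.*

A fractional group can overstate its entropy by taking tiny pieces of many records. We prevent this with the truncated quantity
$$E_s(x)=\sum_ax_a\min\Big\{\log\frac{|x|}{x_a},\ \log s\Big\}.$$
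It is concave and homogeneous in $x$, hence superadditive, and it is nondecreasing in $s$. It equals $|x|H(x)$ for an integral histogram with $|x|\le s$. We apply it to a fractional set of records through the histogram of that set.

**Proof:** Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$. Let $N$ be the least power of two with $N^\delta\ge2/\delta^2$. Then
$$\sum_{j\ge\log_2N}2^{-\delta j}\le\delta.\tag{14}$$
Put $R=\lceil2N/l\rceil$. Let $B(v,k)$ be the set of records within $k$ edges of $v$ in $\Gamma$, and let $\deg v=|B(v,1)|$.

*Step 1: sites.* Scan the records in nonincreasing order of degree. Make a record a site unless it is within $2R+2$ edges of an existing site. The balls $B(v,R+1)$ around the sites are disjoint. Every record $r$ is within $2R+2$ edges of a site $v$ with $\deg v\ge\deg r$.

If the component has one site, output it whole. Otherwise, consider a shortest path from a site $v$ to another site. Its vertices at even distance less than $R$ from $v$ belong to different optimal groups, all contained in $B(v,R)$. Hence $|B(v,R)|\ge lR/2\ge N$.

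*Step 2: a fractional solution.* For each site $v$, we seek the following.

- Numbers $y_{v,s}\ge0$ with sum 1, for the integers $s$ with $|B(v,R)|\le s\le n$.
- For each such $s$, an *inner part* $x^{v,s}\in[0,y_{v,s}]^{B(v,R+1)}$ of total mass $s\,y_{v,s}$, with $E_s(x^{v,s})\ge|x^{v,s}|\log l$.
- An *outer part* $x^{v,*}\ge0$ supported on $B(v,2R+3)$, with $E_{\deg v}(x^{v,*})\ge|x^{v,*}|\log l$.

Each record must be used to total extent 1.

A solution exists. The optimal groups that meet $B(v,R)$ together form one integral inner part at $v$. Any remaining optimal group has size at most the degree of each of its records. It can therefore join the outer part of a nearby site whose degree is at least its size.

To obtain a linear program, replace the function $\min\{-\xi\log\xi,\ \xi\log s\}$ on $[0,1]$ by a rational, concave, piecewise linear upper bound with error at most $\delta\xi$. The line $\xi\log s$ and the tangents at a geometric grid in $[1/s,1]$ suffice, with their slopes rounded up. We thus compute a solution in which $\log l$ is replaced by $\log l-\delta$.

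*Step 3: removing unlikely sizes.* At each site, call the size class $[2^j,2^{j+1})$ *light* if its numbers $y_{v,s}$ sum to less than $2^{-\delta j}$. Delete the inner parts of all light classes. By (14), the deleted numbers at a site sum to at most $\delta$. A record occurs in inner parts of at most one site, so it loses at most $\delta$ of its assignment.

Fix a site. Let $x$ be the sum of its remaining parts, including the outer part, and put $\mu=|x|$. Let $[2^j,2^{j+1})$ be its largest surviving class, and put $s=2^{j+1}$. Since $\delta j\ge1$,
$$\mu\ge2^{(1-\delta)j}\ge\max\{s^{1-2\delta},N^{1-\delta}\}.$$
Also $\deg v\le s$, so superadditivity gives $E_s(x)\ge\mu(\log l-\delta)$. Define $w_a=\log(\mu/\max\{x_a,1\})$, which lies in $[0,\log\mu]$. From $\log\mu\ge(1-2\delta)\log s$ we obtain
$$\sum_ax_aw_a\ge(1-2\delta)\,\mu\,(\log l-\delta).\tag{15}$$

*Step 4: rounding.* Scale the remaining assignment of each record back to total 1. Each count $x_a$ grows by a factor between 1 and $1+2\delta$. At each site, list the categories by nonincreasing $w_a$. Apply Lemma 2, preserving record totals, category counts and the prefix sums of these lists.

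Let $X$ be the resulting histogram at the site. Then $\mu-1\le|X|\le(1+2\delta)\mu+1$, and summation by parts gives
$$\sum_aX_aw_a\ge\sum_ax_aw_a-\log\mu.\tag{16}$$

Consider a category with $X_a>0$.

- If $x_a\ge1/\delta$, then $X_a\le(1+3\delta)x_a$. So $\log(|X|/X_a)\ge w_a-O(\delta)$.
- If $x_a<1/\delta$, then $X_a\le3\max\{x_a,1\}$ and $w_a\ge\log(\delta\mu)\ge2/\delta$. So $\log(|X|/X_a)\ge w_a-\log4\ge(1-\delta)w_a$.

Combining these bounds with (15) and (16), and using $\log\mu\le\delta\mu$ and $l\ge2$, we get
$$H(X)\ge\frac{1-\delta}{|X|}\sum_aX_aw_a-O(\delta)\ge(1-O(\delta))\log l .$$
We choose $\delta$ so that this is at least $(1-\varepsilon/2)\log l$. The margin lets us test the outputs for different $\rho$ numerically.

The width is at most $(4R+6)\rho$. Lemma 1 supplies the distinct values and the weight, preserves the entropy bound, and leaves width $O(R)\rho$. ■

## 5 Related Work

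One line of work counts suppressed cells. The NP-hardness proof of [15] uses this measure. For the frequency form of $l$-diversity, Xiao, Yi and Tao [17] gave an approximation whose ratio is $l$ times the number of quasi-identifiers.

A second line treats anonymization as metric clustering, beginning with Aggarwal et al. [1]. The closest work to ours is that of Li, Yi and Zhang [10]. They give a 2-approximation for the radius when every cluster has at least $l$ records, all with different sensitive values. Their algorithm for outliers distributes centers along a Hamiltonian cycle in the cube of a graph, and Steps 1 and 3 of Algorithm 1 adapt that idea. Theorem 1 shows that no comparable guarantee exists for entropy diversity with arbitrarily many categories, unless P = NP.

Fair clustering contains the two extreme cases of the recursive condition. For $l=2$, the condition is a strict cap on the share of each category. Ahmadian et al. [2] give a constant-factor approximation for general caps with an additive violation of two records, and without violation for the cap $1/2$. When $l$ equals the number of categories, the condition is the strict form of pairwise fairness. Bandyapadhyay et al. [3] give a constant-factor approximation for pairwise fair $k$-center with an integer ratio, and Vakilian [16] gives an $O(\log k)$-approximation for the $k$-median version. Certifying a cluster by a few integer thresholds is familiar from this literature. Theorem 2 covers every $l$, including the cases where both the categories present and the categories forming the tail vary between groups.

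The sorted rounding in Theorem 3 follows Shmoys and Tardos [14]. Bera et al. [5] use iterative rounding for overlapping attributes with additive violations, and Bercea et al. [6] obtain such violations by flow rounding for a single attribute. In Proposition 1, the strict inequality absorbs the violations. The switches in Lemma 3 are the classical finite-difference construction of multisets with equal low-order moments.

## 6 Conclusion and future work

Under the diameter measure, the distinct model and the recursive model with fixed rational $c$ have constant-factor approximations. The entropy model with arbitrarily many categories admits essentially nothing better than the trivial ratio unless P = NP. Any fixed relative relaxation of its threshold restores a constant.

We have not optimized the constants or evaluated the algorithms experimentally. Our guarantees do not cover the discernability, average group size or KL-divergence measures used in [15]. We also leave open whether Theorem 2 can be made independent of the denominator of $c$ for all $l$, and whether $C_\varepsilon$ can be made polynomial in $1/\varepsilon$.
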